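# Efficiently Deciding Which Causal Diagrams Are Testable with Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal diagrams with latent variables can constrain data in ways that conditional independence does not capture. A well-known example is Pearl's inequality for discrete instrumental variable (IV) models. Pearl conjectured, and Gunsilius proved, that the IV model has no testable implications once the treatment is continuous. Here we settle the corresponding question for all causal diagrams, comparing models up to closure in total variation. First, we show that for continuous variables every diagram is equivalent to an *arid* one. Second, we show that an arid diagram either reduces by one local rule to a diagram without confounding, or excludes one of two explicit densities. This gives a complete $\mathcal O(n^4)$ algorithm that decides whether a diagram constrains continuous data beyond conditional independence, and whether it constrains them at all. We also determine exactly which exclusion restrictions of an unconfounded instrument are testable, and we prove the conjecture of Henson, Lal and Pusey on discrete variables for all arid diagrams.

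## 1 Introduction

An instrumental variable (IV) is only as credible as the causal diagram that justifies it. Given the diagram, a conditional IV can be found in polynomial time whenever there is one [van der Zander *et al.*, 2015]. Whether data can contradict the diagram is a separate matter. As a footnote of that paper points out, the answer depends on the type of the variables. For discrete variables, the IV model in Fig. 1A implies the *instrumental inequality*. Pearl [1995], who found this inequality, conjectured that no such constraint exists for a continuous treatment. Bonet [2001] proved a special case, and Gunsilius [2021] proved the conjecture.

| | Diagram | Constraints on continuous data |
|---|---|---|
| A | $Z\to X\to Y$, $X\leftrightarrow Y$ | none |
| B | $W\to Z\to X\to Y$, $W\leftrightarrow Y$, $X\leftrightarrow Y$ | only $W\perp\!\!\!\perp X\mid Z$ |
| C | $Z\to X\to W\to Y$, $X\leftrightarrow W$, $X\leftrightarrow Y$ | none |
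| D | $Z\leftrightarrow X$, $X\leftrightarrow Y$, $Z\leftrightarrow Y$ | inequalities, no independences |
| E | $Z\to W\to X\to Y$, $W\to Y$, $Z\leftrightarrow X$, $Z\leftrightarrow Y$ | inequalities, no independences |

*Figure 1: Five diagrams classified by our algorithm. Each $\leftrightarrow$ stands for a separate latent common parent.*

To see why continuity matters, suppose that we want to imitate, within Fig. 1A, a model in which $Y$ depends directly on the first $k$ binary digits of $Z$. Let the confounder carry a random key of $k$ bits. The treatment $X$ adds the key to the digits of $Z$ and writes the result far down in its own binary expansion. To an observer, the result looks like the noise that fills the remote digits of any variable with a density. But $Y$ holds the key and recovers the digits of $Z$.

Other constraints are immune to such messages, among them Bell's inequalities [Bell, 1964] and those of the triangle in Fig. 1D [Fritz, 2012]. Which diagrams, then, still constrain continuous data? We give a complete answer. A polynomial-time algorithm either returns an equivalent diagram without confounding, so that d-separation lists everything there is to test, or it fails. If it fails, then an explicit density satisfies all implied independences but is not a limit of densities generated by the diagram.

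Earlier general results concern equality constraints or discrete variables. The equality constraints are described by the nested Markov model [Tian and Pearl, 2002; Evans, 2018; Richardson *et al.*, 2023], and one can decide whether there are any [Bhattacharya *et al.*, 2022]. For discrete variables, Henson *et al.* [2014] gave a sufficient condition for a diagram to imply nothing beyond conditional independence, and conjectured that it is necessary. Evans [2023] showed that such diagrams are equivalent to diagrams without latent variables. Khanna *et al.* [2024] confirmed the conjecture for all but three diagrams with four observed nodes. Further results cover small diagrams or special confounding patterns [Ansanelli *et al.*, 2025; Bellot, 2026; Sachs *et al.*, 2026]. We know of no earlier complete criterion for arbitrary diagrams with continuous variables.

Section 2 fixes notation. Section 3 shows which constraints vanish. Section 4 shows which survive, and derives the algorithm and its consequences.

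## 2 Background

Sets are written in bold, graphs calligraphically, and nodes are identified with variables. A *diagram* is a directed acyclic graph (DAG) whose nodes are divided into a set $\mathbf M$ of *observed* nodes and a set of *latent* nodes. We restrict neither the functional forms nor the state spaces of the latent variables. We may therefore assume that latent nodes have no parents and that every observed node has a latent parent [Evans, 2016]. To achieve this, give each observed node a latent noise parent, add an edge $P\to X$ whenever a directed path from $P$ to an observed node $X$ has only latent inner nodes, and delete all edges into latent nodes.

In a *model* of $\mathcal G$, the latent variables are independent and uniform on $[0,1]$, and each observed variable is a measurable function of its parents with values in $[0,1]$. The model *generates* the law of $\mathbf M$. One uniform variable can store countably many independent ones, so a node can draw private noise from any latent parent. Real-valued variables are covered by a fixed diffeomorphism $\mathbb R\to(0,1)$.

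For $X\in\mathbf M$, we write $Pa(X)$ for its observed parents and $La(X)$ for its latent parents. Distinct observed nodes are *siblings* if they have a common latent parent. We write $Sib(X)$ for the siblings of $X$ and put
$$In(X)=\{X\}\cup Pa(X)\cup Sib(X).$$
A set $\mathbf S\subseteq\mathbf M$ is *linked* if the sibling relation restricted to $\mathbf S$ is connected. The *districts* of $\mathbf S$ are its maximal linked subsets. We say that $\mathbf S$ *flows to* $\mathbf T$ if every node of $\mathbf S$ has a directed path inside $\mathbf S$, possibly of length zero, to a node of $\mathbf S\cap\mathbf T$.

A *C-tree* for $Y$ is a linked set that contains $Y$ and flows to $\{Y\}$ [Shpitser and Pearl, 2006]. The union of all C-trees for $Y$ is again one, and we denote it by $Tree(Y)$. A diagram is *arid* if $Tree(Y)=\{Y\}$ for all $Y\in\mathbf M$ [Shpitser *et al.*, 2018]. In an arid diagram, no parent of a node is also its sibling.

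We use three standard facts about d-separation. It implies conditional independence in every model. A set $\mathbf W$ d-separates $\mathbf S$ and $\mathbf T$ if and only if it separates them in the moral graph of the ancestors of $\mathbf S\cup\mathbf T\cup\mathbf W$ [Lauritzen *et al.*, 1990]. If d-separation fails, then the corresponding independence fails in some nondegenerate linear Gaussian model [Spirtes *et al.*, 2000].

**Definition 2.1 (Continuous Model).** *$Cont(\mathcal G)$ is the closure in total variation of the set of laws that are generated by models of $\mathcal G$ and have a Lebesgue density. $Ind(\mathcal G)$ is the set of densities on $[0,1]^{\mathbf M}$ that satisfy all conditional independences given by d-separations among observed nodes. The diagram is* untestable *if $Cont(\mathcal G)$ contains every density.*

Taking the closure is natural for testing. If $\pi\in Cont(\mathcal G)$, then at every sample size, a test of $\mathcal G$ with level $\alpha$ rejects $\pi$ with probability at most $\alpha$. If a density $\pi$ lies outside $Cont(\mathcal G)$, then its distance from $Cont(\mathcal G)$ is positive and can be estimated consistently, because every density can [Devroye and Györfi, 1985].

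**Lemma 2.2.** *(a) $Cont(\mathcal G)\subseteq Ind(\mathcal G)$, with equality if $\mathcal G$ has no siblings. (b) If $Cont(\mathcal G)=Cont(\mathcal H)$, then $\mathcal G$ and $\mathcal H$ have the same d-separations among observed nodes.*

*Proof.* (a) If densities converge in total variation, then along a subsequence all their marginals converge almost everywhere. This preserves the identities $p(s,t,w)p(w)=p(s,w)p(t,w)$. Without siblings, a density in $Ind(\mathcal G)$ factorizes into the conditionals of each $X$ given $Pa(X)$, and conditional quantile functions generate it.

(b) If a d-separation of $\mathcal G$ fails in $\mathcal H$, then a Gaussian model of $\mathcal H$, mapped to the cube, gives a density in $Cont(\mathcal H)\setminus Ind(\mathcal G)$. This contradicts (a). The other direction is symmetric. □

## 3 Constraints That Vanish for Continuous Variables

We first make room for messages in an arbitrary model. In a *finite model*, each latent node is a uniform bit string, and each observed node is a bit string of fixed length computed from its parents. The *smoothing* of a finite model is the law obtained by extending each observed string with independent fair bits and reading it as a binary expansion. It has a density and is generated by the same diagram, since children can ignore the added digits.

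**Lemma 3.1.** *The smoothings of finite models of $\mathcal G$ are dense in $Cont(\mathcal G)$.*

*Proof.* Consider a model that generates a density $p$, and let $\delta>0$. Choose $k$ such that $p$ is within $\delta$, in $L^1$, of a function that is constant on dyadic cubes of side $2^{-k}$.

We assign a precision $k_X\ge k$ to each node in reverse topological order. When we reach $X$, each child has requested finitely many digits of $X$, and we choose $k_X$ to cover these requests. If $X$ is observed, its first $k_X$ digits are a finite-valued function of its parents. By martingale convergence, they agree with probability at least $1-\delta$ with a function $g_X$ of finitely many digits of the parents. These are the digits that $X$ requests.

The functions $g_X$ define a finite model. Run on the same latent values, it outputs the truncated original variables with probability at least $1-|\mathbf M|\delta$. Extending the truncated variables with fair bits replaces $p$ by its averages on boxes that refine the dyadic cubes. This changes $p$ by at most $2\delta$ in $L^1$. □

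The next lemma uses cancelling masks, as in the protocol of Chaum [1988]. Evans [2021] used such parity constructions on the same graphical structures to make two variables equal while all others remain independent. We run the construction in the remote digits of another model.

**Lemma 3.2.** *Let $\mathbf D$ be a linked set that flows to $\mathbf T\subseteq\mathbf D$. Let $\mathcal H$ arise from $\mathcal G$ in one of the following ways.*

*(a) $\mathbf T=\{Y\}$, and we add an edge $P\to Y$, where $P\notin\mathbf D$ is an observed or latent parent of a node in $\mathbf D$.*

*(b) $\mathbf T=\{Y,Y'\}$, and we add a latent node with children $Y$ and $Y'$.*

*Then $Cont(\mathcal H)=Cont(\mathcal G)$.*

*Proof.* Clearly $Cont(\mathcal G)\subseteq Cont(\mathcal H)$. By Lemma 3.1, it suffices to turn a finite model of $\mathcal H$ into a finite model of $\mathcal G$ with the same smoothing. Let $k$ be the length of $P$ in case (a), and of the new latent string in case (b). Sums are taken bitwise modulo 2.

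Choose a spanning tree of the sibling relation on $\mathbf D$. For each tree edge, store a fresh uniform mask from $\{0,1\}^k$ in a common latent parent of its ends. Let $r_X$ be the sum of the masks at $X$. Then $\sum_X r_X=0$. Any $|\mathbf D|-1$ of the $r_X$ are independent and uniform, because they determine the masks bijectively when the tree is rooted at the omitted node.

Each node of $\mathbf D\setminus\mathbf T$ selects a child in $\mathbf D$ as its *recipient*. In case (a), put $d_X=P$ for one child $X\in\mathbf D$ of $P$. In all other cases put $d_X=0$. Each $X\in\mathbf D$ computes
$$m_X=r_X+d_X+\sum_{X'\text{ with recipient }X}m_{X'} .$$
If $X\notin\mathbf T$, it appends $m_X$ to the string that it outputs in the given model. These computations use only edges of $\mathcal G$. Summing over $\mathbf D$ gives $\sum_{X\in\mathbf T}m_X=\sum_{X\in\mathbf D}d_X$.

In case (a) we obtain $m_Y=P$, so $Y$ does not need the new edge. For fixed latent values of the given model, the map from $(r_X)_{X\ne Y}$ to $(m_X)_{X\neq Y}$ is a triangular bijection. Hence the appended bits are uniform and independent of the given model.

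In case (b) we obtain $m_Y=m_{Y'}$. By the same argument, the strings $(m_X)_{X\ne Y'}$ are uniform and independent of each other and of the old latent variables. So $Y$ and $Y'$ can use $m_Y$ in place of the new latent string, and the appended bits are again independent of all original outputs.

In both cases the smoothing is unchanged. □

Applying (a) everywhere leads to the following diagram. It is a version of the arid projection of Shpitser *et al.* [2018] that keeps track of individual latent variables. Their projection preserves equality constraints. For continuous variables, ours preserves the whole model.

**Definition 3.3 (Arid Projection).** *The* arid projection *$\mathcal G^*$ has the same nodes as $\mathcal G$. The parents of $Y\in\mathbf M$ in $\mathcal G^*$ are the observed and latent nodes outside $Tree(Y)$ that have, in $\mathcal G$, a child in $Tree(Y)$.*

Each such parent is a proper ancestor of $Y$ in $\mathcal G$, so $\mathcal G^*$ is acyclic. In Fig. 1A, the projection replaces $X\to Y$ by $Z\to Y$.

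**Theorem 3.4.** *For every diagram $\mathcal G$, the projection $\mathcal G^*$ is arid and $Cont(\mathcal G^*)=Cont(\mathcal G)$.*

*Proof.* All sets $Tree(\cdot)$ below refer to $\mathcal G$. From its parents in $\mathcal G^*$, the node $Y$ can recompute all of $Tree(Y)$. Thus every law generated by $\mathcal G$ is generated by $\mathcal G^*$. Conversely, we can add the edges of $\mathcal G^*$ to $\mathcal G$ one at a time by Lemma 3.2(a), since a C-tree remains one when edges are added. Hence $Cont(\mathcal G^*)\subseteq Cont(\mathcal G)$.

Let $\mathbf S$ be a C-tree for $Y$ in $\mathcal G^*$, and put $\mathbf F=\bigcup_{X\in\mathbf S}Tree(X)$. If $X,X'$ are siblings in $\mathcal G^*$, then some latent node has children in both $Tree(X)$ and $Tree(X')$ in $\mathcal G$. So $\mathbf F$ is linked in $\mathcal G$. If $X\to X'$ in $\mathcal G^*$, then $X$ has a child in $Tree(X')$ in $\mathcal G$. So $\mathbf F$ flows to $\{Y\}$ in $\mathcal G$. Therefore $\mathbf S\subseteq\mathbf F\subseteq Tree(Y)$. As $Y$ has no parent from $Tree(Y)$ in $\mathcal G^*$, we get $\mathbf S=\{Y\}$. □

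We call an arid diagram *maximal* if distinct nodes $Y,Y'$ are siblings whenever some linked set containing both flows to $\{Y,Y'\}$.

**Corollary 3.5.** *Every arid diagram can be made maximal arid, without changing $Cont$, by successively adding latent nodes. Each new latent node has two children, which were not siblings before and each of which already had a sibling.*

*Proof.* Suppose that $Y,Y'$ and a linked set $\mathbf D$ violate maximality. Both nodes have siblings in $\mathbf D$. Give them a common latent parent by Lemma 3.2(b). If this created a C-tree $\mathbf S\neq\{X\}$ for some $X$, then $\mathbf S$ would contain $Y$ and $Y'$. But then $\mathbf S\cup\mathbf D$ was a C-tree for $X$ before. So the diagram stays arid, and we can repeat. □

## 4 Deciding Testability

To show that a constraint survives, we must rule out every way of hiding messages, including nonlinear ones that use all other nodes as relays. For discrete variables, one can silence these nodes by making them constant. For densities this is impossible. We begin with a tool that replaces this step.

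### 4.1 Shielded Latent Variables

Fix a topological order. The *predecessors* of a node are the observed nodes before it. A sequence of models *approaches* $\pi$ if the generated laws converge to $\pi$ in total variation. Along such a sequence, a set of variables is *asymptotically uniform* if its joint law converges in total variation to the uniform law on the cube.

**Definition 4.1 (Shielding).** *A set $\mathbf L$ of latent nodes is* shielded *from $\mathbf Z\subseteq\mathbf M$ if there is no nonempty $\mathbf S\subseteq\mathbf M$ such that $\mathbf S$ flows to $\mathbf Z$ and every district of $\mathbf S$ contains a child of $\mathbf L$.*

The next proof follows the alternation between ancestral sets and districts used by Tian and Pearl [2002]. It needs no positivity assumption and is stable under limits.

**Lemma 4.2.** *Let $\mathbf L$ be shielded from $\mathbf Z$, and let $\mathbf K$ be the set of children of $\mathbf L$. Suppose that under $\pi$, every $X\in\mathbf M\setminus\mathbf K$ is uniform and independent of the set of its predecessors outside $\mathbf K\cap Sib(X)$. Then $\mathbf L\cup\mathbf Z$ is asymptotically uniform along every sequence of models approaching $\pi$.*

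*Proof.* To *randomize* a node means to replace its equation by a fresh uniform variable. We randomize all observed nodes one by one, in the same order in each model of the sequence. Let $\mathbf S$ be the set of nodes not yet randomized. We maintain a set $\mathbf R$ with $\mathbf K\setminus\mathbf S\subseteq\mathbf R\subseteq\mathbf M\setminus\mathbf S$ such that:

(i) the law of $\mathbf M$ converges to $\pi_{\mathbf R}$, which is $\pi$ with the coordinates in $\mathbf R$ replaced by independent uniform variables;

(ii) the law of $\mathbf L\cup\mathbf Z$ differs by $o(1)$ from its law in the original model.

Initially $\mathbf S=\mathbf M$ and $\mathbf R=\emptyset$. While $\mathbf S\ne\emptyset$, shielding leaves two cases.

*Case 1: $\mathbf S$ does not flow to $\mathbf Z$.* Then some $X\in\mathbf S\setminus\mathbf Z$ has no child in $\mathbf S$. Randomize $X$ and add it to $\mathbf R$. No other variable changes, so (i) and (ii) persist.

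*Case 2: some district $\mathbf D$ of $\mathbf S$ is disjoint from $\mathbf K$.* Let $X$ be its last node and $\mathbf P$ the predecessors of $X$. Let $\mathbf U$ consist of all latent variables that are not parents of $\mathbf D$, including the fresh ones introduced so far. Then $\mathbf L\subseteq\mathbf U$.

In the current diagram, where the old edges into randomized nodes are deleted, a latent parent of $\mathbf D$ has all its children in $\mathbf D$. Take the moral graph of the ancestors of $\{X\}\cup\mathbf P\cup\mathbf U$ and delete $\mathbf P$. The component of $X$ contains only $X$ and latent parents of $\mathbf D$. Hence $X\perp\!\!\!\perp\mathbf U\mid\mathbf P$.

It follows that randomizing $X$ changes the law of $(\mathbf P,X,\mathbf U)$ by the same total variation distance as it changes the law of $(\mathbf P,X)$. We claim that this distance is $o(1)$. No node of $\mathbf K\cap Sib(X)$ is in $\mathbf S$, since it would belong to $\mathbf D$. All these nodes are therefore in $\mathbf R$. So under $\pi_{\mathbf R}$, the variable $X$ is uniform and independent of $\mathbf P$, and the claim follows from (i).

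Every node after $X$ lies outside $\mathbf D$ and is thus a function of $(\mathbf P,X,\mathbf U)$. Hence the joint law of $\mathbf M\cup\mathbf L$ changes by $o(1)$. Since $X\notin\mathbf K$, all invariants persist with the same $\mathbf R$.

When $\mathbf S=\emptyset$, the set $\mathbf L\cup\mathbf Z$ is exactly uniform, and (ii) proves the lemma. □

**Lemma 4.3.** *Let $\mathcal G$ be maximal arid.*

*(a) If $A\in\mathbf M\setminus In(Y)$, then $La(Y)$ is shielded from $Pa(Y)\cup\{A\}$.*

*(b) Let $X,Y$ be siblings. Suppose that $X$ has no parent in its district of $\mathbf M$, and that every sibling of $X$ preceding $Y$ is a sibling of $Y$. Then $La(X)\cup La(Y)$ is shielded from $Pa(X)\cup Pa(Y)$.*

*Proof.* In each part, suppose that a set $\mathbf S$ as in Definition 4.1 exists.

(a) The set $\mathbf S\cup\{Y\}$ is linked. If $A\notin\mathbf S$, it is a C-tree for $Y$ that contains a parent of $Y$, contradicting aridity. If $A\in\mathbf S$, it flows to $\{A,Y\}$. Then $A$ is a sibling of $Y$ by maximality, contradicting $A\notin In(Y)$.

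(b) The set $\mathbf D=\mathbf S\cup\{X,Y\}$ is linked, so it contains no parent of $X$. Hence $\mathbf S$ flows to $Pa(Y)$, and no directed path inside $\mathbf S$ enters $X$. Thus $\mathbf D\setminus\{X\}$ flows to $\{Y\}$. Every sibling of $X$ in $\mathbf D\setminus\{Y\}$ then precedes $Y$ and is a sibling of $Y$. So $\mathbf D\setminus\{X\}$ is still linked, and it is a C-tree for $Y$. It contains a parent of $Y$, because $\mathbf S$ does and the sibling $X$ is not a parent of $Y$. This contradicts aridity. □

### 4.2 Constraints That Survive

**Definition 4.4 (Releasable Node).** *An observed node $X$ with at least one sibling is* releasable *if*

*(a) some latent node is a parent of $X$ and of all its siblings, and*

*(b) $Pa(X)\subseteq Pa(Y)$ for every sibling $Y$ of $X$.*

We will see that confounding at a releasable node can be removed. The following theorem handles all diagrams in which confounding remains. Its first density is the perfect correlation known from the triangle [Fritz, 2012]. Its second is a variant of the box of Popescu and Rohrlich [1994], modified so that the two outputs together reveal both inputs.

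**Theorem 4.5.** *If an arid diagram $\mathcal G$ has a pair of siblings but no releasable node, then $Cont(\mathcal G)\neq Ind(\mathcal G)$.*

*Proof.* Make $\mathcal G$ maximal by Corollary 3.5. This changes neither $Cont$ nor, by Lemma 2.2, $Ind$. It also creates no releasable node. Indeed, a new latent node cannot serve in Definition 4.4(a), since each of its two children has a further sibling. If an old latent node serves, then the node in question was releasable before.

Fix a district of $\mathbf M$ with at least two nodes. Call a node of this district a *source* if it has no parent in the district. Let $X$ be a source for which $|In(X)|$ is smallest.

**Case 1: $In(X)\subseteq In(Y)$ for every sibling $Y$ of $X$.**

Put $\mathbf C=\{X\}\cup Sib(X)$. Distinct nodes $Y,Y'\in\mathbf C$ satisfy $Y\in In(Y')$ and $Y'\in In(Y)$. They cannot be parents of each other, so they are siblings. The nodes of $Pa(X)$ lie outside the district, so they are parents of every node of $\mathbf C$. Since $X$ is not releasable, no latent node is a parent of all of $\mathbf C$.

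Let $\pi$ be uniform on the part of the cube where the leading bits of all variables in $\mathbf C$ agree. Two sets can be conditionally dependent under $\pi$ only if both meet $\mathbf C$, and then they are d-connected through a latent parent. So $\pi\in Ind(\mathcal G)$.

Suppose that a sequence of models approaches $\pi$. Let $f$ be the leading bit of $X$, viewed as a function of its observed and latent parents. For $U\in La(X)$, choose $Y\in\mathbf C$ that is not a child of $U$. Lemma 4.3(b) applies to $X,Y$. So does Lemma 4.2, because all nodes of $\mathbf C$ are children of $La(X)$ and each other node is uniform and independent of everything else. Thus the parents of $X$ and $Y$ together are asymptotically uniform.

On exactly uniform inputs, $f$ therefore agrees with the leading bit of $Y$ with probability $1-o(1)$. That bit does not depend on $U$, so redrawing $U$ changes $f$ with probability $o(1)$. This holds for each $U\in La(X)$. By a union bound, redrawing all of $La(X)$ changes $f$ with probability $o(1)$.

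Hence the leading bit of $X$ can be predicted from $Pa(X)$ and independent noise with error $o(1)$. This transfers to the actual models, since the parents of $X$ are asymptotically uniform. But under $\pi$ this bit is fair and independent of $Pa(X)$, a contradiction.

**Case 2: $In(X)\not\subseteq In(Y)$ for some sibling $Y$ of $X$.**

Take the first such $Y$ in the topological order, and choose $A\in In(X)\setminus In(Y)$. Any earlier sibling $Y'$ of $X$ satisfies $Y\in In(X)\subseteq In(Y')$, so it is a sibling of $Y$. Thus Lemma 4.3(b) applies to $X,Y$. It also follows from aridity that no parent of $Y$ lies in $\{X\}\cup Sib(X)$.

If $In(Y)\subseteq In(X)$, we would get $Pa(Y)\subseteq Pa(X)$. Then $Y$ would be a source with $|In(Y)|<|In(X)|$. So there is a node $B\in In(Y)\setminus In(X)$. The nodes $A,X,Y,B$ are distinct, and they lie in this order on a path whose other nodes are latent and on which $X$ and $Y$ are colliders.

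*The density.* Let $a,b$ be the leading bits of $A,B$, and put $x=\lfloor 13X\rfloor$ and $y=\lfloor 13Y\rfloor$. Fix a bijection $s$ from $\{0,1\}^2$ to
$$\Delta=\{0,1,3,9\}\subset\mathbb Z_{13}.$$
The twelve differences of distinct elements of $\Delta$ are all different. Let $\pi$ be uniform on the part of the cube where
$$y-x\equiv s(a,b)\pmod{13}.$$
If either $X$ or $Y$ is omitted, the remaining variables are independent and uniform. Each node outside $\{A,X,Y,B\}$ is independent of everything else.

Suppose that $\mathbf S$ and $\mathbf T$ are dependent given $\mathbf W$ under $\pi$, for disjoint sets $\mathbf S,\mathbf T,\mathbf W$. Then $X,Y\in\mathbf S\cup\mathbf T\cup\mathbf W$, and both $\mathbf S$ and $\mathbf T$ meet $\{A,X,Y,B\}$. On a shortest segment of the above path from $\mathbf S$ to $\mathbf T$, every observed inner node is a collider in $\mathbf W$. So $\mathbf S$ and $\mathbf T$ are d-connected given $\mathbf W$. This proves $\pi\in Ind(\mathcal G)$.

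The density $\pi$ satisfies the hypothesis of Lemma 4.2 whenever $X,Y\in\mathbf K$. Indeed, $A$ is independent of the set of all other nodes except $X$, and if $X$ precedes $A$, then $A$ is a sibling of $X$. The same holds for $B$ and $Y$.

Suppose that a sequence of models approaches $\pi$. By Lemmas 4.2 and 4.3, each of the following sets is asymptotically uniform, where parents include latent ones:

1. the parents of $X$ together with the parents of $Y$;
2. the parents of $Y$ together with $A$;
3. the parents of $X$ together with $B$.

*The common parents nearly determine $x$ or $y$.* Let $\mathbf Q$ be the set of observed and latent common parents of $X$ and $Y$. Evaluate the equations of $X$ and $Y$ on exactly uniform inputs. Then $x$ and $y$ are independent given $\mathbf Q$, and by (1) we have $y-x\in\Delta$ with probability $1-o(1)$. Define the following functions of $\mathbf Q$:
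$$\alpha=1-\max_i P(x=i\mid\mathbf Q),\qquad \beta=1-\max_j P(y=j\mid\mathbf Q).$$
The two most likely values $x_1,x_2$ of $x$ each have conditional probability at least $\alpha/12$. Likewise, the two most likely values $y_1,y_2$ of $y$ each have conditional probability at least $\beta/12$.

The four residues $y_j-x_i$ cannot all lie in $\Delta$. Otherwise $x_2-x_1=(y_j-x_1)-(y_j-x_2)$, for $j=1,2$, would be a difference of elements of $\Delta$ in two ways. Hence
$$P(y-x\notin\Delta\mid\mathbf Q)\ge\alpha\beta/144 .$$
So $E[\alpha\beta]\to0$, and therefore $E[\min(\alpha,\beta)]\to0$.

*The contradiction.* Return to the actual models. From the parents of $Y$ we can compute $y$, the most likely value $x_1$, and whether the event $F=\{\alpha\le\beta\}$ occurs. By (1), $P(F,\ x\ne x_1)\to0$. Let $\hat a$ be the first coordinate of $s^{-1}(y-x_1)$, or 0 if this is undefined. Since the models approach $\pi$, we get $P(F,\ \hat a\neq a)\to0$.

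By (2), however, $P(F,\ \hat a\ne a)=P(F)/2+o(1)$. Thus $P(\alpha\le\beta)\to0$. The symmetric argument with (3) gives $P(\beta\le\alpha)\to0$. These two statements contradict each other. □

In both cases $\pi$ violates an *inequality*: every polynomial equation in the cell probabilities that holds for the histograms in $Cont(\mathcal G)$ on the same grid also holds for $\pi$. In Case 1, this is because pairwise latent parents generate a full-dimensional set of laws on $\{0,1\}^{\mathbf C}$ [Evans, 2018].

In Case 2, let $X$ and $Y$ share a uniform residue $r$ and a uniform guess $(a',b')$. The node $X$ can know $a$ through an edge or a latent parent, and $Y$ can know $b$. Put $x=r$ if $a=a'$, put $y=r+s(a',b')$ if $b=b'$, and use fresh uniform values otherwise. This generates the mixture of $\pi$ and the uniform density with weight $1/4$ on $\pi$. A shared switch gives every smaller weight, and a polynomial that vanishes on this segment vanishes at $\pi$.

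### 4.3 A Complete Algorithm

To *release* a releasable node $X$, we replace its latent parents by one new private latent parent and add edges from $X$ to all its former siblings. This is an instance of known equivalence rules [Henson *et al.*, 2014; Evans, 2016]. We include the short proof.

**Lemma 4.6.** *Releasing a node preserves acyclicity, aridity, and the set of generated laws.*

*Proof.* No sibling $Y$ of $X$ is an ancestor of $X$, since it would then be an ancestor of a node in $Pa(X)\subseteq Pa(Y)$. So no cycle arises. Afterwards $X$ has no siblings, so it belongs to no C-tree with two or more nodes. Hence no such C-tree is created.

Let $U$ be the latent node in Definition 4.4(a). To imitate a model of the new diagram in the old one, store the private noise of $X$ in $U$. Every sibling can then compute $X$.

Conversely, take a model of the old diagram and put $\mathbf L=La(X)$. All children of $\mathbf L$ lie in $\{X\}\cup Sib(X)$, so $Pa(X)$ is a function of the latent variables outside $\mathbf L$. In the new diagram, let $X$ use a private copy $\mathbf L'$ of $\mathbf L$. The former siblings all see $Pa(X)$, $X$ and $U$. Using $U$ as a random seed, they draw the same sample $\mathbf L''$ from the conditional law of $\mathbf L'$ given $Pa(X)$ and $X$, and use it in place of $\mathbf L$. Jointly with the other latent variables, $(\mathbf L'',X)$ has the law that $(\mathbf L,X)$ had before. So the generated law is the same. □

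```
function REDUCE(G)
    H := the arid projection G*
    while H has a releasable node X do
        release X in H
    if H has no siblings then return H else return ⊥
```

**Theorem 4.7.** *For every diagram $\mathcal G$ with $n$ nodes, the following are equivalent.*

*(a) $\mathcal G$ imposes no constraints on continuous data beyond conditional independence, that is, $Cont(\mathcal G)=Ind(\mathcal G)$.*

*(b) $Cont(\mathcal G)=Cont(\mathcal H)$ for some diagram $\mathcal H$ without siblings.*

*(c)* REDUCE *does not return $\bot$.*

*In this case the returned diagram can serve as $\mathcal H$. In particular, $\mathcal G$ is untestable if and only if* REDUCE *returns a diagram whose observed nodes are pairwise adjacent. These statements hold for any order of releases, and the running time is $\mathcal O(n^4)$.*

*Proof.* By Theorem 3.4 and Lemma 4.6, the current diagram $\mathcal H$ is always arid and satisfies $Cont(\mathcal H)=Cont(\mathcal G)$. By Lemma 2.2(b), it also satisfies $Ind(\mathcal H)=Ind(\mathcal G)$. So (c) implies (b). By Lemma 2.2, (b) implies (a). If the algorithm returns $\bot$, then Theorem 4.5 applies to the final diagram, and (a) fails.

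A diagram without siblings has no d-separations among its observed nodes exactly when they are pairwise adjacent. This gives the criterion for untestability.

To compute $Tree(Y)$, start from $\mathbf M$ and alternately keep only the nodes with a directed path to $Y$ inside the current set, and only the district of $Y$ in the current set. Every C-tree for $Y$ survives, and the fixed point is a C-tree. This takes $\mathcal O(n)$ rounds of $\mathcal O(n^2)$ steps for each $Y$. Testing whether a node is releasable takes $\mathcal O(n^2)$ steps, and each node is released at most once. The total is $\mathcal O(n^4)$. □

### 4.4 Missing Edges and Discrete Variables

We return to the assumption at the heart of the IV method. Let $Z$ have no siblings, as is the case for a randomized instrument. For discrete variables, the absence of an edge $Z\to Y$ always constrains the data [Evans, 2012]. For continuous variables, the answer depends on $Tree(Y)$.

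**Theorem 4.8.** *Let $Z$ be an observed node without siblings, let $Y\in\mathbf M$ be a non-ancestor of $Z$, and let $\mathcal G^+$ be $\mathcal G$ with the edge $Z\to Y$ added. Then $Cont(\mathcal G^+)=Cont(\mathcal G)$ if and only if $Z$ has a child in $Tree(Y)$ in $\mathcal G$.*

*Proof.* Sufficiency is Lemma 3.2(a). Suppose that $Z$ has no child in $Tree(Y)$. Pass to $\mathcal G^*$ and make it maximal. Neither step gives $Z$ a sibling or an edge to $Y$, so $Z\notin In(Y)$. Choose a topological order in which $Z$ precedes $Y$.

Let $\pi$ be uniform on the part of the cube where the leading bits of $Z$ and $Y$ agree. Then $\pi\in Cont(\mathcal G^+)$, and every node other than $Y$ is uniform and independent of its predecessors. If a sequence of models of the maximal diagram approached $\pi$, Lemmas 4.2 and 4.3(a) would make $Z$ asymptotically independent of all parents of $Y$, and hence of $Y$. So $\pi\notin Cont(\mathcal G)$. □

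This is the condition that also governs dormant independences between $Z$ and $Y$ [Shpitser and Pearl, 2008]. So for continuous data, inequalities make no additional exclusion restriction of this kind testable.

For a confounded pair of nodes the situation differs. Adding $X\to Y$ to the triangle in Fig. 1D gives a diagram that REDUCE classifies as untestable, while the triangle itself is testable. Continuous data can therefore show that this edge is needed, although the two diagrams have the same equality constraints. More generally, Theorem 4.7 decides every equivalence question in which one diagram is reducible.

**Corollary 4.9.** *Suppose that* REDUCE *returns $\mathcal H\ne\bot$ on $\mathcal G$. A diagram $\mathcal G'$ with the same observed nodes satisfies $Cont(\mathcal G')=Cont(\mathcal G)$ if and only if* REDUCE *returns on $\mathcal G'$ a diagram with the same skeleton and v-structures on $\mathbf M$ as $\mathcal H$.*

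*Proof.* Equality of the models gives $Ind(\mathcal G')=Ind(\mathcal G)=Cont(\mathcal G')$, so the algorithm succeeds on $\mathcal G'$. Two DAGs on $\mathbf M$ have the same d-separations if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990]. Both directions now follow from Lemma 2.2. □

Finally, our two densities are histograms, so they also yield a result for discrete variables.

**Corollary 4.10.** *An arid diagram generates every finite-valued law that satisfies its d-separations if and only if successive releases remove all siblings.*

*Proof.* Releases preserve the generated laws and the d-separations, which gives sufficiency. If siblings remain, take $\pi$ from Theorem 4.5 and replace each variable by the index of its cell. The resulting law satisfies the d-separations, by the same argument as for $\pi$. If the diagram generated this law, then placing each variable uniformly in its cell would generate $\pi$. □

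A release can be carried out by the transformations of Henson *et al.* [2014]. Corollary 4.10 therefore proves their conjecture for arid diagrams of every size.

## 5 Discussion

We have extended Pearl's conjecture from the IV model to a classification of all causal diagrams. For continuous variables, a diagram is either equivalent to an unconfounded DAG, which can be computed efficiently, or it imposes an inequality that one of two explicit densities violates.

For users of conditional IVs, Theorems 3.4 and 4.8 show what a check of the diagram can achieve. If treatment and outcome share a latent parent, then letting any parent of the treatment act directly on the outcome leaves the continuous model unchanged. This holds regardless of the other instruments and covariates. A test of such an exclusion restriction must draw its power from further assumptions, such as linearity, monotonicity or smoothness, that rule out the irregular functions used in Lemma 3.2.

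Our results have limits. The equivalences hold up to closure in total variation, whereas Gunsilius [2021] obtains an exact representation for the IV model. This makes no difference to any statistical test, but we do not know whether the closure can be dropped in general. When a constraint survives, we exhibit a violation but do not list all inequalities. Nor do we provide tests with uniform level, which for continuous variables need extra assumptions even in the case of conditional independence [Shah and Peters, 2020].

Three questions are not settled here: the equivalence of two diagrams on which REDUCE fails, diagrams that mix discrete and continuous variables, and the discrete classification for diagrams that are not arid. In the last two, a relay can carry only a limited amount of information, so capacity should matter as well as connectivity.
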